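# A Factor of Two: Gaussian Projections Against Arbitrary Random Spaces Under the Worst Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Maillard and Munos (2012) perform regression in the span of a few Gaussian combinations of initial features, drawn without looking at the design. We determine how much any other random space can gain over this construction, when the criterion is the expected squared approximation error under the worst finitely supported design.

For every random space of dimension $P$, there is one bounded family of initial features such that $P+3$ Gaussian projections have at most twice its error, on all bounded targets simultaneously, up to an arbitrarily small multiple of the squared supremum norm of the target. More generally, a space that is accurate only with probability $\rho$ is matched by $Q\geqslant P/\rho+3$ projections within a factor $1+P/(\rho(Q-3))$. An example built from random colorings of a tree shows that this factor is asymptotically sharp. The initial features depend on the competing space and are obtained non-constructively.

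**Keywords:** regression, random projections, lower bounds, effective dimension

## 1. Introduction

Let $\mathcal X$ be an arbitrary set. We observe noisy values of a bounded function $f^\star:\mathcal X\to\mathbb R$ at points $x_1,\dots,x_N$, and we fit them in a linear space chosen before the points are known. A *design* is a finitely supported probability measure $\mu$ on $\mathcal X$, such as the empirical measure of the points. We write $\|f\|_\mu^2=\sum_x\mu(x)f(x)^2$.

**Random spaces and their error.** A *random space with $P$ generators* is the span $\mathcal V$ of $P$ random functions on $\mathcal X$. We only assume that their values at each point are random variables. They may be dependent, unbounded or without moments. For a bounded target $f$, define
$$
e_\mu(f,\mathcal V)=\min_{g\in\mathcal V}\|f-g\|_\mu^2,\qquad \mathcal E(f,\mathcal V)=\sup_\mu\ \mathbb E\,e_\mu(f,\mathcal V).
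$$

Many guarantees hold with some probability rather than in expectation. To include them, fix $\rho\in(0,1]$ and let $\mathcal W_\rho$ be the set of random variables $w$ with $0\leqslant w\leqslant1/\rho$ and $\mathbb Ew=1$. Put
$$
\mathcal E_\rho(f,\mathcal V)=\sup_\mu\ \inf_{w\in\mathcal W_\rho}\mathbb E\big[w\,e_\mu(f,\mathcal V)\big].
$$
Then $\mathcal E_\rho\leqslant\mathcal E_1=\mathcal E\leqslant\|f\|_\infty^2$. If, for each design, the event $e_\mu(f,\mathcal V)\leqslant\varepsilon$ has probability at least $\rho$, then $\mathcal E_\rho(f,\mathcal V)\leqslant\varepsilon$: take $w$ proportional to the indicator of that event.

**Gaussian random projections.** A family of initial features $\{\varphi_i\}_{i\in I}$ is *bounded* if $\sup_x\|\varphi(x)\|<\infty$, where $\|\varphi(x)\|^2=\sum_i\varphi_i(x)^2$. The index set is arbitrary, since each point involves only countably many indices. With independent standard Gaussian variables $\xi_{q,i}$, set
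$$
\psi_q=\sum_i\xi_{q,i}\varphi_i,\qquad \mathcal G_Q=\operatorname{span}(\psi_1,\dots,\psi_Q).
$$
Theorem 19 of Maillard and Munos (2012) implies that, on $N$ given points and with probability $1-\delta$, the space $\mathcal G_Q$ approximates $f_\alpha=\sum_i\alpha_i\varphi_i$ with squared error at most
$$
\frac{12\log(4N/\delta)}{Q}\,\|\alpha\|^2\sup_x\|\varphi(x)\|^2. \tag{1}
$$

**Motivation.** The appeal of (1), stressed in Section 5.2 of that paper, is that one random construction serves every design. Other constructions share this property, including random Fourier features (Rahimi and Recht, 2007), hashing (Weinberger et al., 2009) and random partitions. One could also tailor a law on subspaces to the targets of interest, which need not form a Hilbert ball. We ask how much all this freedom is worth, compared with the freedom to choose the initial features of the Gaussian method.

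**Outline of the paper.** Section 2 states the two main theorems. Section 3 gives the bound on Gaussian spaces that we need. Section 4 reviews earlier results, builds a kernel from an arbitrary random space, and describes the extremal example. Section 5 discusses consequences and limits. The longer proofs are in Appendix A.

## 2. Summary of the Results

**Theorem 1 (Comparison with any random space)** *Let $\mathcal V$ be a random space with $P\geqslant 1$ generators, let $\rho\in(0,1]$ and $\eta>0$, and put $D=P/\rho$. There is a bounded family of initial features with the following property. For every bounded $f$ and every real $M\geqslant D$, write*
$$
B(f)=\Big(1+\frac DM\Big)\mathcal E_\rho(f,\mathcal V)+\eta\|f\|_\infty^2 .
$$

*(i) If $Q\geqslant M+3$, then $\mathcal E(f,\mathcal G_Q)\leqslant B(f)$.*

*(ii) If $\delta\in(0,1)$ and $\sqrt Q\geqslant\sqrt M+2+\sqrt{2\log(1/\delta)}$, then for each design $\mu$ we have $e_\mu(f,\mathcal G_Q)\leqslant B(f)$ with probability at least $1-\delta$.*

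Take $\rho=1$ and $M=P$, and let $\eta\to0$. This gives a lower bound for every uniformly bounded class $\mathcal F$ and every random space with $P$ generators:
$$
\sup_{f\in\mathcal F}\mathcal E(f,\mathcal V)\ \geqslant\ \frac12\,\inf_{\varphi\text{ bounded}}\ \sup_{f\in\mathcal F}\mathcal E(f,\mathcal G_{P+3}). \tag{2}
$$
The next theorem shows that the remaining gain can be realized.

**Theorem 2 (Sharpness)** *Let $1\leqslant P\leqslant D$ be integers with $D\geqslant9$, and let $\rho=P/D$. There exist a countable set $\mathcal X$, a uniformly bounded class $\mathcal F$ and a random space $\mathcal V$ with $P$ generators such that $\sup_{f\in\mathcal F}\mathcal E_\rho(f,\mathcal V)\leqslant1$, whereas for every bounded family of initial features and every $Q\geqslant D$,*
$$
\sup_{f\in\mathcal F}\mathcal E(f,\mathcal G_Q)\geqslant\Big(1-\frac4{\sqrt Q}\Big)\Big(1+\frac{D-1}Q\Big).
$$

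Suppose that $D\to\infty$, with $Q\geqslant D+3$ and $D/Q\to c$. Then the factor $1+D/(Q-3)$ from Theorem 1(i) and the lower bound of Theorem 2 both tend to $1+c$. In particular, no constant larger than $1/2$ is valid in (2).

**Example:** Suppose that, under each design, a scheme with $P$ features approximates each target $f$ with squared error at most $\varepsilon(f)$ with probability at least $1/2$. Nothing is assumed about its failures. For suitable initial features, $2P+3$ Gaussian projections have expected error at most $2\varepsilon(f)+\eta\|f\|_\infty^2$. The same bound holds with probability $1-\delta$ once $\sqrt Q\geqslant\sqrt{2P}+2+\sqrt{2\log(1/\delta)}$.

### 2.1 Comments

**No class of targets is fixed.** The initial features depend only on the law of $\mathcal V$, on $\rho$ and on $\eta$. If $\mathcal V$ is very accurate on some targets and less so on others, a single Gaussian process reproduces all these guarantees at once, within the stated loss.

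**The number of projections is optimal up to three.** Let $D$ be an integer and $\mathcal X=\{1,\dots,D\}$. Let $\mathcal V$ consist of the functions supported on a uniformly random subset of size $P$. Then $\mathcal E_\rho(\mathbb 1_x,\mathcal V)=0$ for all $x$. Under the uniform design, any space $\mathcal G$ of dimension less than $D$ has $\sum_xe_\mu(\mathbb 1_x,\mathcal G)\geqslant1/D$. Hence, for $\eta<D^{-2}$, no finite factor is possible with $Q<D$.

**Scope.** The comparison is with the worst-design error of $\mathcal V$ on each target. Section 5.2 shows that no constant factor is possible design by design. We claim no continuity or measurability in $x$ for the features, which is why we work with finitely supported designs.

## 3. Gaussian Spaces and Effective Dimension

### 3.1 Reminder on Kernels

Let $K$ be a positive semidefinite kernel on $\mathcal X$, and let $\|\cdot\|_K$ be the norm of its reproducing kernel Hilbert space. We use two standard facts (Paulsen and Raghupathi, 2016).

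- A function $h$ belongs to this space with $\|h\|_K^2\leqslant c$ if and only if the kernel $cK(x,y)-h(x)h(y)$ is positive semidefinite.
- Any orthonormal basis $\{\varphi_i\}$ of the space satisfies $K(x,y)=\sum_i\varphi_i(x)\varphi_i(y)$.

Thus a bounded kernel yields bounded initial features, and the $\psi_q$ are independent Gaussian processes with covariance $K$. Multiplying $K$ by a positive constant does not change their span.

For a design $\mu$, let $\Sigma_\mu$ be the matrix with entries $\sqrt{\mu(x)\mu(y)}K(x,y)$, indexed by the support of $\mu$. The *effective dimension* (see Caponnetto and De Vito, 2007) is
$$
\mathcal N_\mu(K)=\operatorname{tr}\big[\Sigma_\mu(I+\Sigma_\mu)^{-1}\big].
$$
It is increasing in $K$, and $\mathcal N_\mu(tK)\leqslant t\,\mathcal N_\mu(K)$ for $t\geqslant1$.

### 3.2 A Ridge Bound for Gaussian Spaces

It is known that Gaussian projection behaves approximately like ridge regression (Dereziński et al., 2020; LeJeune et al., 2022). We need a one-sided version with constant one and no other assumption on the spectrum.

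**Lemma 3** *Let $\Sigma\succeq0$ be an $n\times n$ matrix with $\operatorname{tr}[\Sigma(I+\Sigma)^{-1}]\leqslant M$, where $M>0$. Let $Z$ be an $n\times Q$ standard Gaussian matrix, and let $\Pi$ be the orthogonal projection onto the range of $\Sigma^{1/2}Z$.*

*(i) If $Q\geqslant M+3$, then $\mathbb E(I-\Pi)\preceq(I+\Sigma)^{-1}$.*

*(ii) If $\sqrt Q\geqslant\sqrt M+2+\sqrt{2\log(1/\delta)}$, then each fixed $u\in\mathbb R^n$ satisfies $u^T(I-\Pi)u\leqslant u^T(I+\Sigma)^{-1}u$ with probability at least $1-\delta$.*

We apply this with $\Sigma=\Sigma_\mu$ and $u=(\sqrt{\mu(x)}f(x))_x$. Then $e_\mu(f,\mathcal G_Q)$ has the law of $u^T(I-\Pi)u$. For $h$ in the space of $K$, the vector $(\sqrt{\mu(x)}h(x))_x$ equals $\Sigma^{1/2}a$ for some $a$ with $\|a\|\leqslant\|h\|_K$. Therefore
$$
u^T(I+\Sigma)^{-1}u=\min_a\big\{\|u-\Sigma^{1/2}a\|^2+\|a\|^2\big\}\leqslant\|f-h\|_\mu^2+\|h\|_K^2. \tag{3}
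$$

## 4. Regression With Arbitrary Random Subspaces

### 4.1 Review of Existing Results

**Upper bounds.** Kabán (2014) removed the logarithm from (1) for the expected error in finite dimension. This sharpens the analysis of random projections for given features. It does not compare them with other random spaces.

**Lower bounds.** Kamath et al. (2020) introduced probabilistic dimension complexity. For the squared loss, it is the least $P$ for which $\sup_{f\in\mathcal F}\mathcal E(f,\mathcal V)$ can be brought below a given level. They use random projections to pass from kernels to random spaces, and Theorem 5 below goes in the opposite direction. Their dimension lower bounds, like those in Hsu (2025), use many nearly orthogonal targets under one fixed design.

**Optimality of Gaussian embeddings.** The closest optimality result we know is due to Epperly and Webber (2026). They prove that rotation-invariant embeddings are minimax for the randomized singular value decomposition, over all matrices of a given rank. That family of problems is itself invariant under rotations. Theorem 1 assumes no symmetry and compares errors target by target. Theorem 2 shows that exact optimality then fails.

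### 4.2 From a Random Space to a Kernel

We start with two lemmas. The first replaces approximants that depend on the design by one that works at every point of a finite set.

**Lemma 4** *Let $S\subset\mathcal X$ be finite, $f$ bounded and $\theta>0$. There are $w\in\mathcal W_\rho$ and a random element $g$ of the restriction $\mathcal V|_S$ such that $h=\mathbb E[wg]$ satisfies, for all $x\in S$,*
$$
(h(x)-f(x))^2+\mathbb E\big[w\,(g(x)-h(x))^2\big]\leqslant\mathcal E_\rho(f,\mathcal V)+\theta .
$$

The two terms are a squared bias and a variance. The central step is to control the variances of all targets from below by one Hilbert norm of small effective dimension.

**Theorem 5 (The kernel of a random space)** *In the setting of Theorem 1, there is a bounded kernel $K$ such that $\mathcal N_\mu(K)\leqslant D$ for every design $\mu$, and such that every bounded $f$ admits a function $h$ with*
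$$
\|f-h\|_\infty^2\leqslant\mathcal E_\rho(f,\mathcal V),\qquad \|h\|_K^2\leqslant\mathcal E_\rho(f,\mathcal V)+\eta\|f\|_\infty^2 .
$$

The second lemma handles one design and an average over finitely many targets.

**Lemma 6** *Let $V$ be a random subspace of $\mathbb R^n$ of dimension at most $P$. For $j=1,\dots,m$, let $w_j\in\mathcal W_\rho$, let $g_j\in V$ be a random vector with $\mathbb E[w_j\|g_j\|^2]<\infty$, and put $h_j=\mathbb E[w_jg_j]$. For every probability vector $\pi$ and every $\theta>0$, there is a matrix $A\succ0$ with*
$$
\operatorname{tr}(I+A)^{-1}\leqslant D+\theta,\qquad\sum_j\pi_j\,h_j^TAh_j\leqslant\sum_j\pi_j\,\mathbb E\big[w_j\|g_j-h_j\|^2\big]+\theta .
$$

For $\rho=1$, this reformulates the optimal variance bound for unbiased low-rank approximation (Benzing et al., 2019; Barnes et al., 2025). The thresholded singular values and the shifted vectors in our proof come from that line of work. A whitening step allows each target to have its own weight $w_j$, and hence its own event of success.

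To prove Theorem 5, we use two minimax arguments to remove the dependence on $\pi$ and on the design. An optimal design argument then makes the kernel bounded, and compactness extends it to all points and targets.

**Proof of Theorem 1.** Take the features of the kernel $K$ of Theorem 5, and let $K'=(M/D)K$. This kernel generates the same spaces $\mathcal G_Q$, and $\mathcal N_\mu(K')\leqslant M$ for every design. With $h$ as in Theorem 5,
$$
\|f-h\|_\mu^2+\|h\|_{K'}^2\leqslant\|f-h\|_\infty^2+\frac DM\|h\|_K^2\leqslant B(f).
$$
Both claims follow from Lemma 3 and (3). ∎

### 4.3 A Random Space That Gains the Factor Two

The proof above pays for the largest squared bias and the largest variance separately. To make both payments necessary, we build a space whose bias and variance occur at different points.

**The targets.** Let $\mathcal X$ be the rooted tree in which every vertex has countably infinitely many children, and put $\gamma=\sqrt{D-1}$. A function $f$ belongs to $\mathcal F$ if, for some vertex $x$, it equals $\gamma$ at $x$, takes values in $[-1,1]$ on the children of $x$, and vanishes elsewhere.

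**The space.** Give the root a uniform color in $\{1,\dots,D\}$. Recursively and independently, give each child a uniform color among those that differ from its parent's. Call this coloring $c$, and let
$$
\mathcal V=\operatorname{span}\big(\mathbb 1_{\{c=1\}},\dots,\mathbb 1_{\{c=P\}}\big).
$$
This is a form of hashing in which neighbors never collide.

Let $f\in\mathcal F$ have its peak at $x$. Take $w=\rho^{-1}\mathbb 1\{c(x)\leqslant P\}$ and $g=\gamma\mathbb 1_{\{c=c(x)\}}$, which belongs to $\mathcal V$ whenever $w>0$. Along any path, the colors form a stationary Markov chain that jumps to a uniform different color. So for $y\neq x$, the conditional probability of $c(y)=c(x)$ given $c(x)$ is at most $1/(D-1)$, and it is zero when $y$ is a child of $x$. Hence
$$
\mathbb E\big[w\,(g(y)-f(y))^2\big]\leqslant
\begin{cases}0&\text{if }y=x,\\ f(y)^2&\text{if $y$ is a child of }x,\\ \gamma^2/(D-1)=1&\text{otherwise.}\end{cases} \tag{4}
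$$
This proves $\mathcal E_\rho(f,\mathcal V)\leqslant1$, the first half of Theorem 2.

Appendix A.5 shows that no choice of bounded initial features avoids the two costs. Unless the features fail to separate siblings, fitting the peak at some vertex creates a variance of about $\gamma^2/Q$ on its children. This adds to the unit bias already present there.

### 4.4 Excess Risk

Let $y_n=f^\star(x_n)+\epsilon_n$, with deterministic points and independent centered noise of variance at most $\sigma^2$, independent of the random space. The least-squares fit $\widehat g$ is an orthogonal projection for the empirical norm $\|\cdot\|_N$. With the features of Theorem 1 and $Q=\lceil P/\rho\rceil+3$, the fit in $\mathcal G_Q$ therefore satisfies
$$
\mathbb E\|\widehat g-f^\star\|_N^2\leqslant2\,\mathcal E_\rho(f^\star,\mathcal V)+\eta\|f^\star\|_\infty^2+\frac{\sigma^2Q}N .
$$
On the other hand, any estimator with values in $\mathcal V$ has squared error at least $e_\mu(f^\star,\mathcal V)$. Empirical measures are dense among the designs with a given support. So the supremum of its risk over $N$ and over the points is at least $\mathcal E(f^\star,\mathcal V)$, even without noise.

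## 5. Discussion

### 5.1 Adaptivity

Maillard and Munos (2012) observe that a random space can be accurate where deterministic spaces are not. The proof of Theorem 5 also limits this gain.

**Proposition 7** *Let $\mathcal V$ have $P$ generators, let $D=P/\rho$, and let $k>D$ be an integer. There is a deterministic space $\mathcal U$ of bounded functions, of dimension less than $k$, such that every bounded $f$ satisfies*
$$
\inf_{u\in\mathcal U}\|f-u\|_\infty\leqslant\Big(1+\sqrt{\frac{Dk}{k-D}}\Big)\sqrt{\mathcal E_\rho(f,\mathcal V)} .
$$

**Example:** Let $\mathcal X$ be the unit ball of $\ell_2$, let $\varphi(x)=x$, and consider the targets $f_\alpha$ with $\|\alpha\|\leqslant1$.

No finite-dimensional space approximates all of them uniformly within some $r<1$. Otherwise the approximants would form a totally bounded set. Since $\|f_\alpha-f_{\alpha'}\|_\infty=\|\alpha-\alpha'\|$, finitely many closed sets of diameter less than $2$ would then cover the unit sphere. This contradicts the Lusternik–Schnirelmann theorem: among $m$ closed sets covering the sphere of $\mathbb R^m$, one contains an antipodal pair (Matoušek, 2003).

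Letting $k\to\infty$ in Proposition 7, we find that every random space with $P$ generators satisfies
$$
\sup_{\|\alpha\|\leqslant1}\mathcal E_\rho(f_\alpha,\mathcal V)\geqslant\big(1+\sqrt{P/\rho}\big)^{-2}.
$$
For $P>3$, Lemma 3 applied to the kernel $(P-3)\langle x,y\rangle$ gives $\mathcal E(f_\alpha,\mathcal G_P)\leqslant1/(P-3)$. On this class, the best expected error over all random spaces is thus $(1+o(1))/P$, and Gaussian projections attain it.

### 5.2 Comparison Design by Design

One might hope to compare $\mathbb E\,e_\mu(f,\mathcal G_Q)$ with $\mathbb E\,e_\mu(f,\mathcal V)$ for each pair $(f,\mu)$. The tree rules this out, however many projections are allowed.

**Proposition 8** *In the construction of Section 4.3, let $P=D\geqslant9$. For every bounded family of initial features and every $Q\geqslant P$, there are $f\in\mathcal F$, a design $\mu$ and $b\in\{1,1/Q\}$ such that*
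$$
\mathbb E\,e_\mu(f,\mathcal V)\leqslant b,\qquad\mathbb E\,e_\mu(f,\mathcal G_Q)\geqslant\frac{P-1}5\,b .
$$

### 5.3 Tractability

Our results concern accuracy for a given dimension. The kernel of Theorem 5 comes from minimax and compactness arguments, and we give no efficient way to evaluate it. A structured random space may therefore remain much cheaper to use than the Gaussian space that matches it.

## Appendix A. Technical Details

We use the following form of the minimax theorem of Sion (1958). Let $X$ and $Y$ be convex subsets of Euclidean spaces, with $X$ compact. If $F$ is continuous, concave on $X$ and convex on $Y$, then $\sup_X\inf_YF=\inf_Y\max_XF$.

### A.1 Proof of Lemma 3

On $\ker\Sigma$, both $I-\Pi$ and $(I+\Sigma)^{-1}$ are the identity. We may thus assume that $\Sigma=\operatorname{diag}(s_1,\dots,s_n)$ with all $s_j>0$. We may also assume $n>Q$, since otherwise $\Pi=I$ almost surely.

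*Step 1. Reduction of (i) to a scalar bound.* Let $z_1,\dots,z_n\in\mathbb R^Q$ be the rows of $Z$, and let $z_0$ be an independent standard Gaussian vector. Put
$$
W=\sum_{j=1}^ns_jz_jz_j^T,\qquad W_j=W-s_jz_jz_j^T,\qquad y=\frac1{z_0^TW^{-1}z_0}.
$$
These matrices are almost surely invertible. Since $y\leqslant\|W\|/\|z_0\|^2$ and $Q>3$, the mean $\lambda=\mathbb Ey$ is finite.

Changing the signs of rows shows that $\mathbb E\Pi$ is diagonal. The Sherman–Morrison formula gives $1-\Pi_{jj}=(1+s_jz_j^TW_j^{-1}z_j)^{-1}$. Replacing $z_j$ by $z_0$ in this expression preserves its law, and $W_j^{-1}\succeq W^{-1}$. By Jensen's inequality,
$$
\mathbb E(1-\Pi_{jj})\leqslant\mathbb E\frac y{y+s_j}\leqslant\frac\lambda{\lambda+s_j}.
$$
It suffices to prove $\lambda\leqslant1$.

*Step 2. Averaging over a rotation.* Define
$$
\alpha_j=s_j\,y\,(z_j^TW^{-1}z_0)^2,\qquad\beta_j=s_j\,z_j^TW^{-1}z_j .
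$$
These numbers lie in $[0,1]$, with $\sum_j\alpha_j=1$ and $\sum_j\beta_j=Q$. We claim that
$$
\mathbb E\frac{s_jy}{s_j+y}\geqslant\mathbb E\big[y(\beta_j-3\alpha_j)\big]. \tag{5}
$$

Fix $j$ and write $s=s_j$. Let $U$ be the $Q\times2$ matrix with columns $z_0,z_j$, and set $H=(U^TW_j^{-1}U)^{-1}+sI_2$. Let $a,b\geqslant s$ be the eigenvalues of $H$, and put $X=H_{22}$. The Woodbury formula gives
$$
U^TW^{-1}U=\big(H-\operatorname{diag}(s,0)\big)^{-1}.
$$
Inverting this $2\times2$ matrix yields
$$
y=\frac{ab}X-s,\qquad y\alpha_j=\frac{sH_{12}^2}{X^2}=\frac{s(a-X)(X-b)}{X^2},\qquad\beta_j-\alpha_j=\frac sX .
$$

The matrix $U$ is independent of $W_j$, and its law is invariant under right multiplication by rotations. Conditionally on $a,b$, the variable $X$ therefore has the law of $a\cos^2\vartheta+b\sin^2\vartheta$ with $\vartheta$ uniform. Writing $\mathbb E'$ for this conditional expectation,
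$$
\mathbb E'X=\frac{a+b}2,\qquad\mathbb E'X^{-1}=\frac1{\sqrt{ab}},\qquad\mathbb E'X^{-2}=\frac{a+b}{2(ab)^{3/2}} .
$$
Set $m=(a+b)/(2\sqrt{ab})\geqslant1$ and $q=s/\sqrt{ab}\leqslant1$. Then
$$
\mathbb E'\frac{sy}{s+y}=s(1-qm),\qquad\mathbb E'[y(\beta_j-\alpha_j)]=s(m-q),\qquad\mathbb E'[y\alpha_j]=s(m-1).
$$
The first quantity, minus the second, minus twice the third, equals $s(m-1)(1-q)\geqslant0$. This proves (5).

Summing (5) over $j$ and using Jensen's inequality again gives $\sum_js_j\lambda/(s_j+\lambda)\geqslant(Q-3)\lambda$. Hence
$$
\sum_j\frac{s_j}{s_j+\lambda}\geqslant Q-3\geqslant M\geqslant\sum_j\frac{s_j}{s_j+1}.
$$
So $\lambda\leqslant1$, which proves (i).

*Step 3. Proof of (ii).* We may normalize $u\neq0$ so that $e=(I+\Sigma)^{-1/2}u$ is a unit vector. If the claimed inequality fails, the residual $r=(I-\Pi)u$ satisfies $\langle r,u\rangle=\|r\|^2>\|r\|$ and $Z^T\Sigma^{1/2}r=0$. Then $\ker Z^T$ meets the compact set
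$$
\mathcal T=\big\{\Sigma^{1/2}r:\ \|\Sigma^{1/2}r\|=1,\ \langle r,u\rangle\geqslant\|r\|\big\}.
$$

For $r$ as in this definition, the vector $v=(I+\Sigma)^{1/2}r$ has $\|v\|^2=\|r\|^2+1$ and $\langle v,e\rangle\geqslant\|r\|$. Its component $v'$ orthogonal to $e$ thus has norm at most one. Put $T=\Sigma(I+\Sigma)^{-1}$, and let $b$ be the unit vector along $T^{1/2}e$. The point $a=\Sigma^{1/2}r=T^{1/2}v$ can be written as
$$
a=\langle a,b\rangle b+(I-bb^T)T^{1/2}v'.
$$
For a standard Gaussian vector $\xi$, it follows that
$$
\omega:=\mathbb E\sup_{a\in\mathcal T}\langle\xi,a\rangle\leqslant1+\sqrt{\operatorname{tr}T}\leqslant1+\sqrt M .
$$

For any closed subset $\mathcal T$ of the unit sphere, the inequality of Gordon (1988) gives $\mathbb E\min_{a\in\mathcal T}\|Z^Ta\|\geqslant\sqrt{Q-1}-\omega$. Here this is at least $\sqrt Q-\sqrt M-2$. The minimum is a $1$-Lipschitz function of $Z$. By Gaussian concentration, it vanishes with probability at most $\exp(-(\sqrt Q-\sqrt M-2)^2/2)\leqslant\delta$. ∎

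### A.2 Proof of Lemma 4

Let $Y\subset\mathbb R^S$ be the set of vectors $u$ for which some $w\in\mathcal W_\rho$ and some random $g\in\mathcal V|_S$ satisfy $\mathbb E[w(g(x)-f(x))^2]\leqslant u(x)$ on $S$.

This set is convex. Given two such pairs and $t\in[0,1]$, take
$$
w=tw_1+(1-t)w_2,\qquad g=\frac{tw_1g_1+(1-t)w_2g_2}{w},
$$
with $g=0$ where $w=0$, and use the convexity of the square.

If $\mu$ has support $S$, choosing for $g$ the projection of $f$ in $L_2(\mu)$ shows that $\inf_{u\in Y}\sum_x\mu(x)u(x)\leqslant\mathcal E_\rho(f,\mathcal V)$. This infimum is a nonnegative concave function of $\mu$. Mixing with the uniform design, with a weight tending to zero, extends the bound to all designs on $S$.

The minimax theorem now gives $u\in Y$ with $\max_xu(x)\leqslant\mathcal E_\rho(f,\mathcal V)+\theta$. The lemma is the bias–variance decomposition of the corresponding pair, under the probability measure $w\,d\mathbb P$. ∎

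### A.3 Proof of Lemma 6

Discard the indices with $\pi_j=0$, and let $C=\sum_j\pi_jh_jh_j^T$. Projecting $V$ and the $g_j$ onto the range of $C$ preserves the $h_j$ and does not increase the variances. On $\ker C$ we take $A$ to be a large multiple of the identity, which adds at most $\theta$ to the trace. We can also add a small multiple of the identity to $A$ at the end. It thus suffices to treat $C\succ0$ and to find $A\succeq0$ satisfying both inequalities with $\theta=0$.

If $n\leqslant D$, take $A=0$. Otherwise let $\sigma_i^2$ be the eigenvalues of $C$, and choose $\tau>0$ so that the numbers $t_i=\min(1,\sigma_i/\tau)$ sum to $D$. Let $A$ have the eigenvectors of $C$ and the eigenvalues $1/t_i-1$. Then $\operatorname{tr}(I+A)^{-1}=D$. Since $\sigma_i=\tau t_i$ whenever $t_i<1$,
$$
\sum_j\pi_jh_j^TAh_j=\tau^2\sum_it_i(1-t_i),\qquad\sum_j\pi_j\|Ah_j\|^2=\tau^2\sum_i(1-t_i)^2. \tag{6}
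$$

Put $y_j=(I+A)h_j$ and $R=\sum_j\pi_jy_jy_j^T$. The eigenvalues of $R$ are $\max(\sigma_i,\tau)^2$, so $R\succeq\tau^2I$. The vectors $z_j=R^{-1/2}y_j$ satisfy $\sum_j\pi_jz_jz_j^T=I$.

Let $\Pi$ be the orthogonal projection onto $R^{-1/2}V$. As $g_j\in V$,
$$
\|g_j-y_j\|^2\geqslant\tau^2\|R^{-1/2}g_j-z_j\|^2\geqslant\tau^2\big(\|z_j\|^2-\|\Pi z_j\|^2\big).
$$
Moreover, for every realization,
$$
\sum_j\pi_jw_j\|\Pi z_j\|^2\leqslant\rho^{-1}\operatorname{tr}\Pi\leqslant D .
$$
Since $\mathbb Ew_j=1$, these two inequalities give
$$
\sum_j\pi_j\mathbb E\big[w_j\|g_j-y_j\|^2\big]\geqslant\tau^2(n-D)=\tau^2\sum_i(1-t_i).
$$
The left side equals $\sum_j\pi_j\mathbb E[w_j\|g_j-h_j\|^2]+\sum_j\pi_j\|Ah_j\|^2$. Subtracting the last sum and using (6) finishes the proof. ∎

### A.4 Proof of Theorem 5 and Proposition 7

Fix a finite set $S$ of $n$ points, bounded targets $f_1,\dots,f_m$ and $\theta\in(0,1]$. Write $E_j=\mathcal E_\rho(f_j,\mathcal V)$, and take $w_j,g_j,h_j$ from Lemma 4.

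For a design $\mu$ on $S$, let $\Delta_\mu$ be the diagonal matrix of its weights. For $A\succ0$, put
$$
F(A,\mu)=\mathcal N_\mu(A^{-1})=\operatorname{tr}\big[\Delta_\mu(A+\Delta_\mu)^{-1}\big]=n-\operatorname{tr}\big[A(A+\Delta_\mu)^{-1}\big].
$$
Matrix inversion is operator convex. The last two expressions therefore show that $F$ is convex in $A$ and concave in $\mu$.

*Step 1. One matrix for all the targets.* Let $\mu$ have support $S$. Apply Lemma 6 to $\Delta_\mu^{1/2}\mathcal V|_S$, and replace the resulting matrix $A'$ by $A=\Delta_\mu^{1/2}A'\Delta_\mu^{1/2}$. For each $\pi$, this gives an element of the convex set $\{A\succ0:F(A,\mu)\leqslant D+\theta\}$ with
$$
\sum_j\pi_j(h_j^TAh_j-E_j)\leqslant2\theta .
$$
By the minimax theorem in $(\pi,A)$, that convex set meets
$$
\mathcal A=\{A\succ0:\ h_j^TAh_j\leqslant E_j+3\theta\ \text{ for all }j\}.
$$

*Step 2. One matrix for all the designs.* The convex set $\mathcal A$ does not depend on $\mu$. Step 1 shows that $\inf_{A\in\mathcal A}F(A,\mu)\leqslant D+\theta$ when $\mu$ has support $S$. As in Section A.2, concavity and nonnegativity extend this to all designs on $S$. The minimax theorem in $(\mu,A)$ gives $A\in\mathcal A$ with
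$$
\max_\mu F(A,\mu)\leqslant D':=D+2\theta .
$$

*Step 3. Making the kernel bounded.* Following Kiefer and Wolfowitz (1960), let $\nu$ maximize $\log\det(A+\Delta_\nu)$ over designs on $S$. Differentiating toward the point mass at $x$ gives
$$
\big[(A+\Delta_\nu)^{-1}\big]_{xx}\leqslant F(A,\nu)\leqslant D'. \tag{7}
$$
Set $\kappa=\min(1,\eta/4)$ and $K=(A+\kappa\Delta_\nu)^{-1}$. Then $K\preceq\kappa^{-1}(A+\Delta_\nu)^{-1}$ and $K\preceq A^{-1}$. So for all points and designs on $S$,
$$
K(x,x)\leqslant(D+2)/\kappa,\qquad\mathcal N_\mu(K)\leqslant D+2\theta. \tag{8}
$$
Lemma 4 and $E_j\leqslant\|f_j\|_\infty^2$ give $h_j(x)^2\leqslant4\|f_j\|_\infty^2+2\theta$ on $S$. Since $\|h_j\|_K^2=h_j^TAh_j+\kappa\|h_j\|_\nu^2$, we obtain
$$
\max_S(f_j-h_j)^2\leqslant E_j+\theta,\qquad\|h_j\|_K^2\leqslant E_j+\eta\|f_j\|_\infty^2+5\theta. \tag{9}
$$

*Step 4. Passing to the limit.* Extend $K$ and the $h_j$ by zero outside $S$. Put $h_f=h_j$ if $f=f_j$, and $h_f=0$ for all other bounded $f$. This defines a net $(K,(h_f)_f)$, directed by enlarging $S$, enlarging the set of targets and decreasing $\theta$.

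Each coordinate $K(x,y)$ or $h_f(x)$ stays in a fixed compact interval. By Tychonoff's theorem, a subnet converges pointwise. Positive semidefiniteness, (8) and (9) are families of non-strict inequalities between continuous functions of finitely many coordinates. For the norm bound, this follows from the criterion in Section 3.1. They all pass to the limit with $\theta=0$, which proves Theorem 5.

*Step 5. Proof of Proposition 7.* Return to Step 3, with $\theta$ so small that $D'<k$. Diagonalize the form $\Delta_\nu$ in the inner product given by $A+\Delta_\nu$. Its eigenvalues are nonnegative and sum to $F(A,\nu)\leqslant D'$. All but the largest $k-1$ are therefore at most $D'/k$.

Let $u_j$ be the component of $h_j$ on the leading $k-1$ eigenvectors, with $u_j=h_j$ if $n<k$, and put $r_j=h_j-u_j$. The eigenvectors are also orthogonal for $A$, so
$$
(1-D'/k)\,r_j^T(A+\Delta_\nu)r_j\leqslant r_j^TAr_j\leqslant h_j^TAh_j\leqslant E_j+3\theta .
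$$
By (7) and the Cauchy–Schwarz inequality, $r_j(x)^2\leqslant D'\,r_j^T(A+\Delta_\nu)r_j$. Hence
$$
\max_S|f_j-u_j|\leqslant\sqrt{E_j+\theta}+\sqrt{\frac{D'k}{k-D'}(E_j+3\theta)} .
$$
Take a pointwise limit $(u_f)_f$ as in Step 4. All $k\times k$ minors of the array $(u_f(x))$ vanish along the net, and hence in the limit. The functions $u_f$ thus span a space of dimension less than $k$, and they satisfy the required bound. ∎

### A.5 Proof of Theorem 2 and Proposition 8

Fix bounded features on the tree and $Q\geqslant D$. As the tree is countable, we may regard $\varphi(x)$ as an element of $\ell_2$. For $u\in\ell_2$, write $\Psi(u)=(\sum_i\xi_{q,i}u_i)_{q\leqslant Q}$. This is a centered Gaussian vector with covariance $\|u\|^2I_Q$, and it is linear in $u$. The elements of $\mathcal G_Q$ are the functions $g_\beta(x)=\langle\beta,\Psi(\varphi(x))\rangle$.

By weak compactness, each vertex $x$ has a sequence of distinct children $y$ along which $\varphi(y)$ converges weakly to some $m_x$, and $\|\varphi(y)-m_x\|^2$ converges to some $L_x$. We call these the *selected* children of $x$. Let $L=\inf_xL_x$.

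*Step 1. The case $L=0$.* There are pairs of distinct siblings $x_k,x_k'$ with $\|\varphi(x_k)-\varphi(x_k')\|\to0$. Thus $\zeta_k=\Psi(\varphi(x_k)-\varphi(x_k'))$ tends to zero in probability.

Choose a nonempty finite set $S_0$ whose feature vectors span a space of dimension $\min(Q,\dim\operatorname{span}\varphi(\mathcal X))$, and let $\nu$ be uniform on $S_0$. Almost surely, the span of $\{\Psi(\varphi(x)):x\in S_0\}$ contains every $\zeta_k$. Indeed, either this span is $\mathbb R^Q$, or the claim follows by linearity. So there is an almost surely finite random variable $C$, not depending on $k$, with
$$
|g_\beta(x_k)-g_\beta(x_k')|\leqslant C\,\|\zeta_k\|\,\|g_\beta\|_\nu\quad\text{for all }\beta .
$$

For $t\in(0,1)$, take
$$
f_k=\gamma\mathbb 1_{x_k},\qquad\mu_k=\tfrac{1-t}2(\delta_{x_k}+\delta_{x_k'})+t\nu .
$$
A best approximant $g$ satisfies $\|g\|_{\mu_k}\leqslant\gamma$, hence $\|g\|_\nu\leqslant\gamma/\sqrt t$. It follows that $g(x_k)-g(x_k')\to0$ in probability. Moreover,
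$$
e_{\mu_k}(f_k,\mathcal G_Q)\geqslant\tfrac{1-t}4\big(\gamma-g(x_k)+g(x_k')\big)^2 .
$$
Fatou's lemma gives
$$
\liminf_k\mathbb E\,e_{\mu_k}(f_k,\mathcal G_Q)\geqslant(1-t)\gamma^2/4. \tag{10}
$$
Letting $t\to0$ yields $\sup_{\mathcal F}\mathcal E(f,\mathcal G_Q)\geqslant(D-1)/4\geqslant2$. This exceeds the bound of Theorem 2.

*Step 2. The case $L>0$: choice of the target.* Fix $\varepsilon>0$. Choose a vertex $o$ with $L_o<(1+\varepsilon)L$, and then a selected child $x$ of $o$ with
$$
\|\varphi(x)-m_o\|^2\leqslant(1+\varepsilon)L\leqslant(1+\varepsilon)L_x. \tag{11}
$$
Let $(x_k)$ be the other selected children of $o$, and let $(y_k)$ be the selected children of $x$. The vectors $u_k=\varphi(y_k)-m_x$ and $u_k'=\varphi(x_k)-m_o$ converge weakly to zero. Passing to subsequences, we may assume that $|\langle u_k,u_l\rangle|$ and $|\langle u_k',u_l'\rangle|$ are at most $2^{-l}$ for $k<l$.

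Define $f\in\mathcal F$ by $f(x)=\gamma$, $f(y_k)=(-1)^k$ and $f=0$ elsewhere. For $t\in(0,1/2)$, use the designs
$$
\mu_n=t\,\delta_x+\frac tn\sum_{k\leqslant n}\delta_{x_k}+\frac{1-2t}n\sum_{k\leqslant n}\delta_{y_k}.
$$

*Step 3. The limit of the error.* The off-diagonal inner products above are summable. The covariance between corresponding entries of $\Psi(u_k)\Psi(u_k)^T$ and $\Psi(u_l)\Psi(u_l)^T$ is at most $2\langle u_k,u_l\rangle^2$. Chebyshev's inequality therefore gives two limits in probability:

- The vector $\zeta_n=\Psi(\varphi(x))-\frac1n\sum_{k\leqslant n}\Psi(\varphi(x_k))$ tends to $\zeta=\Psi(\varphi(x)-m_o)$.
- The empirical covariance matrix of the vectors $((-1)^k,\Psi(u_k))$, $k\leqslant n$, tends to the positive definite matrix $\operatorname{diag}(1,L_xI_Q)$.

Let $\bar g$ be the mean of $g_\beta$ over $x_1,\dots,x_n$. The first two parts of $\mu_n$ contribute to $\|f-g_\beta\|_{\mu_n}^2$ at least
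$$
t(\gamma-g_\beta(x))^2+t\bar g^2\geqslant\tfrac t2\big(\gamma-\langle\beta,\zeta_n\rangle\big)^2 .
$$
On $y_1,\dots,y_n$, the mean square of $f-g_\beta$ is at least its empirical variance. By the second limit, this is at least $\chi_n(1+L_x\|\beta\|^2)$ for all $\beta$, where $\chi_n\geqslant0$ tends to $1$ in probability.

For $a,b>0$, we have
$$
\min_\beta\big\{a(\gamma-\langle\beta,\zeta\rangle)^2+b\|\beta\|^2\big\}=\frac{\gamma^2}{1/a+\|\zeta\|^2/b}.
$$
By (11), $\mathbb E\|\zeta\|^2\leqslant(1+\varepsilon)QL_x$. Fatou's lemma and Jensen's inequality now give
$$
\liminf_n\mathbb E\,e_{\mu_n}(f,\mathcal G_Q)\geqslant(1-2t)+\frac{\gamma^2}{2/t+(1+\varepsilon)Q/(1-2t)}. \tag{12}
$$

Take $t=Q^{-1/2}\leqslant1/3$ and let $\varepsilon\to0$. We obtain
$$
\sup_{f\in\mathcal F}\mathcal E(f,\mathcal G_Q)\geqslant(1-2t)\Big(1+\frac{\gamma^2}{Q(1+2t)}\Big)\geqslant(1-4t)\Big(1+\frac{\gamma^2}Q\Big).
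$$
Together with (4), this proves Theorem 2.

*Step 4. Proof of Proposition 8.* Here $\rho=1$. If $L=0$, use (10) with $t=1/10$ and $k$ large. By (4), the claim holds with $b=1$.

If $L>0$, repeat Steps 2 and 3 with the target $f=\gamma\mathbb 1_x$, with $t=1/Q$ and with $\varepsilon=1/2$. The empirical variance on the children is now at least $\chi_nL_x\|\beta\|^2$, so (12) holds without its first term. Since $Q\geqslant9$, the remaining term is at least $\gamma^2/(4Q)$.

By (4), the approximant from $\mathcal V$ makes no error at $x$ or at its children, so $\mathbb E\,e_{\mu_n}(f,\mathcal V)\leqslant t$. For large $n$, the claim holds with $b=1/Q$. ∎
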